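# Networks That Identify a Spillover from Every Lagged Field

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that decides whose activity each user sees, or an experimenter who assigns peers, fixes a network before the outcomes on it are known. When the spillover drifts, its current value is learned from the current cross-section, and the information available depends on the previous period's outcomes. Existing summaries of that information are averages over random outcomes. We ask how much a network can guarantee for *every* non-constant pattern of outcomes.

An undirected network guarantees nothing, and neither does any network with an even number of nodes. With an odd number $N$ of nodes, the best guarantee is half of the average-case information, up to an additive $1/2$, for every information budget up to about $\pi^2N/(2\log^2N)$. The extremal network is a discrete Hilbert transform. Unweighted networks reach the same half asymptotically once their degree is much larger than $\log^2N$. No network guarantees information of order $N$. For normal weight matrices the best order is exactly $N/\log^2N$, and for arbitrary ones we determine it within one factor of $\log N$.

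## 1 Introduction

Let $N$ units be joined by a network with weight matrix $W$, and let their outcomes follow

$$
y_t=\beta_{0,t}\mathbf 1+\beta_{1,t}Wy_{t-1}+\beta_{2,t}y_{t-1}+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\sigma^2I), \tag{1}
$$

with coefficients that move as a random walk. This is the network state-space model of Papamichalis, Ruane and Papamichalis (2025), henceforth PRP. They show that the information about the spillover $\beta_{1,t}$ in one cross-section is $\mathcal I_W(y_{t-1})/\sigma^2$, where

$$
\mathcal I_W(x)=\min_{a,c\in\mathbb R}\|Wx-a\mathbf 1-cx\|^2 . \tag{2}
$$

They prove that (2) vanishes for every lagged field $x$ only on the uniform complete graph. They also show that its average over unstructured fields is essentially a functional $\tau_W$, which has order $N$ on regular graphs of bounded degree.

We study the opposite extreme: networks on which (2) vanishes for *no* non-constant field. An average is of limited comfort here, because the lagged field is produced by the network itself, and repeated multiplication by $W$ moves it toward the eigenvectors of $W$. PRP note that eigenvectors carry no information, and conclude that every network is exposed to some field. But fields are real, and the eigenvectors of a directed network need not be. We therefore ask for the largest possible value of the *guarantee*

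$$
\Gamma_W=\min\{\mathcal I_W(x):\ x\text{ has sample variance }1\}. \tag{3}
$$

**Contributions.** There are four theorems.

1. *Parity decides existence* (Theorem 1). A positive guarantee is possible exactly when $N$ is odd. The number of spillovers that can be identified simultaneously is a Radon–Hurwitz number minus one.

2. *Half of the budget can be guaranteed* (Theorem 2). Every network has $\Gamma_W\le(\tau_W+1)/2$. Among the networks that attain equality, the largest guarantee is $(1+o(1))\pi^2N/(4\log^2N)$, and an explicit circulant achieves it.

3. *Linear information cannot be guaranteed* (Theorem 3). Every network has $\Gamma_W\le(1+o(1))N/\log N$. The power of the logarithm improves to $3/2-o(1)$ for bounded column sums, and to the optimal value $2$ for normal matrices.

4. *Sparse networks suffice* (Theorem 4). Unweighted networks of out-degree $d\gg\log^2N$ can reach the optimal value $(1-o(1))N/(2d)$. Two weighted links per node already give order $N/\log^8N$.

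**Related work.** Identification failures of particular networks go back to Manski (1993) and Bramoullé, Djebbari and Fortin (2009). The closest statement is Proposition 3.1 of Martellosio (2022), for the simultaneous autoregression with regressors $X$. Identification from the mean fails when $\operatorname{rank}(X,WX)=\operatorname{rank}X$, and he observes that such $X$ form a null set. For $X=[\mathbf 1,x]$ the condition reads $\mathcal I_W(x)=0$, so we ask when his null set is empty, and by what margin. Hayes and Levin (2024), Wang and Jadbabaie (2025) and Canen and Chadha (2026) study how identification weakens with the density of the network. We know of no earlier bound on (3).

Several tools are borrowed. The quantity (3) is a rescaled and rotated form of the squared distance to instability (Byers, 1988). Trace constraints on nonnegative matrices are classical (Loewy and London, 1978), and the test function in Theorem 3(iii) is the extremal function of Logan (1983). The Hilbert kernel, with the same constant $\pi/(2\log N)$, gives the discrepancy of the greater-than matrix (Srinivasan and Yehudayoff, 2023). For circulants our problem resembles the approximate intermediate value theorem of Green and Konyagin (2009) and Sanders (2007), in which the sign function is also the limiting example. That theorem does not apply here, because the relevant function is odd and already vanishes at the excluded frequency zero.

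**Outline.** Section 2 defines the objects, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in Appendix A.

## 2 The guarantee of a network

### 2.1 Notation

A *network* on $N\ge3$ nodes is a nonnegative matrix $W$ with zero diagonal and $W\mathbf 1=\mathbf 1$. It is *undirected* if it is the row-normalisation of a symmetric matrix, and *unweighted* if it is the row-normalisation of a 0–1 matrix. Put

$$
J=\mathbf 1\mathbf 1^\top,\qquad M_1=I-J/N,\qquad W_c=\frac{J-I}{N-1},\qquad v(x)=\frac{\|M_1x\|^2}{N-1}.
$$

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

Let $\bar W$ be the operator $x\mapsto M_1Wx$ on $\mathbf 1^\perp$. The eigenvalues of $W$ are $1$ and the eigenvalues $\lambda_1,\dots,\lambda_{N-1}$ of $\bar W$, which we call *nontrivial*. The budget of PRP is

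$$
\tau_W=\operatorname{tr}(W^\top M_1W)=\|\bar W\|_F^2 .
$$

Since $\mathcal I_W(x)=\min_c\|(\bar W-cI)M_1x\|^2$, we have

$$
\Gamma_W=(N-1)\,\delta_W^2,\qquad \delta_W=\min_{c\in\mathbb R}\sigma_{\min}(\bar W-cI). \tag{4}
$$

### 2.2 Statistical meaning

**Proposition 1 (Uniform accuracy).** *Read $1/0$ as $\infty$.*

(i) *In model (1), for every history,*
$$\operatorname{Var}(\beta_{1,t}\mid y_0,\dots,y_t)\le\frac{\sigma^2}{\Gamma_W\,v(y_{t-1})}.$$

(ii) *For one cross-section with known lagged field $x$, the minimax mean squared error for $\beta_1$, over all coefficients and all $x$ with $v(x)\ge v_0>0$, equals $\sigma^2/(v_0\Gamma_W)$.*

(iii) *In the Poisson version of the model, the intensity-weighted information at a transformed lagged field $x$ is at least $\Gamma_W\,v(x)$ times the smallest intensity.*

Thus $\Gamma_W\to\infty$ is exactly the condition for consistency from one cross-section, uniformly over fields of non-vanishing variance.

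## 3 Theory

### 3.1 Which networks have a guarantee

For $n$ equal to $2^{4a+b}$ times an odd number, with $0\le b\le3$, let $\varrho(n)=8a+2^b$ be the Radon–Hurwitz number.

**Theorem 1 (Existence).**

(i) (One network.) *$\Gamma_W>0$ if and only if no nontrivial eigenvalue of $W$ is real. In particular $\Gamma_W=0$ if $N$ is even, if $W$ is undirected, or if $W$ is not strongly connected.*

(ii) (Several networks.) *There are networks $W_1,\dots,W_r$ for which $[\mathbf 1,x,W_1x,\dots,W_rx]$ has full column rank for every non-constant $x$ if and only if $r\le\varrho(N-1)-1$.*

One spillover therefore requires $N$ odd, and two require $N\equiv1\pmod4$.

### 3.2 The share that can be guaranteed

For odd $N$, define the *Hilbert network* $H_N$ on $\mathbb Z_N$ as follows. Node $i$ links to $i+j$, for $j=1,3,\dots,N-2$, with weight

$$
h_j=\frac1{R_N}\cot\frac{\pi j}{2N},\qquad R_N=\sum_{j=1,3,\dots,N-2}\cot\frac{\pi j}{2N}. \tag{5}
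$$

Each node looks an odd number of steps ahead, with weight roughly inversely proportional to the distance.

**Theorem 2 (The one-half law).**

(i) (Upper bound.) *Every network satisfies*
$$\Gamma_W\le\tfrac12\Big(\tau_W+1-\sum_{i,j}w_{ij}w_{ji}\Big)\le\tfrac12(\tau_W+1).$$
*Call $W$ tight if $\Gamma_W=(\tau_W+1)/2$.*

(ii) (Attainment.) *For odd $N$, the network $H_N$ is tight, and*
$$\Gamma_{H_N}=\frac{(N-1)N^2}{4R_N^2}\ge\frac{\pi^2(N-1)}{4(\log N+2)^2}.$$

(iii) (Optimality.) *Every tight network satisfies*
$$\Gamma_W\le\frac{\pi^2(N-1)}{4\log^2N}.$$

(iv) (Smaller budgets.) *For odd $N$ and $1/(N-1)\le\tau\le\tau_{H_N}$,*
$$\frac\tau2-\frac14\le\max_{W:\ \tau_W=\tau}\Gamma_W\le\frac\tau2+\frac12 .$$

Parts (ii) and (iii) give $\tau_{H_N}\sim\pi^2N/(2\log^2N)$, so (iv) settles the problem up to that budget.

**Remark 1 (Why one half).** The budget counts both the real and the imaginary parts of the spectrum, but only the imaginary parts protect against a real field. Nonnegativity gives $\operatorname{tr}W^2\ge0$, which forces the real parts to be as large in mean square as the imaginary ones. Reciprocated links increase $\operatorname{tr}W^2$ and lower the ceiling further.

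### 3.3 Limits on the guarantee

The budget can be as large as $N-1$. The next result shows that half of such a budget is out of reach.

**Theorem 3 (No linear guarantee).**

(i) (All networks.) *If $0<\eta<1$ and $\eta^3N>4$, then*
$$\Gamma_W\le\frac{(1+\eta)^2(N-1)}{(1-\eta)\log(\eta^3N/4)}.$$
*Hence $\Gamma_W\le(1+o(1))N/\log N$ uniformly in $W$. The bound still holds if (3) is replaced by the infimum of $\mathcal I_W(x)/v(x)$ over the fields $x=e^{tW}e_j$, $t\ge0$, $1\le j\le N$.*

(ii) (Networks without hubs.) *Every network satisfies*
$$\Gamma_W\le C\|W\|^2\,\frac{N(\log\log N)^{5/2}}{(\log N)^{3/2}}.$$
*Here $\|W\|^2$ is at most the largest column sum of $W$.*

(iii) (Normal networks.) *If $W$ is normal, or becomes normal after conjugation by a positive diagonal matrix, then*
$$\Gamma_W\le\frac{\pi^2(N-1)}{\log^2N}.$$

The class in (iii) contains all weighted Cayley digraphs of abelian groups, including $H_N$. Within this class the optimal order is $N/\log^2N$, and $H_N$ is asymptotically within a factor of four of the best.

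**Remark 2 (The model produces its own weak fields).** The field $e^{tW}e_j=\lim_n(I+tW/n)^ne_j$ is the noiseless response of (1) to a shock at node $j$, under a small positive spillover. Part (i) says that on every network some such response carries only $O(1/\log N)$ information per node, relative to its variance.

### 3.4 Sparse networks

The Hilbert network is weighted and has $(N-1)/2$ links per node. Neither feature is essential.

**Theorem 4 (Sparse designs).**

(i) (Unweighted networks.) *An unweighted network with all out-degrees equal to $d$ has $\Gamma_W\le N/(2d)$. Conversely, let $N=qm$, where $q\equiv3\pmod4$ is prime and $m\ge3$ is odd, and suppose that $\eta:=\log N/\sqrt q\le1/2$. Then there is such a network with $q/2\le d\le(1/2+2\eta)q$ and*
$$\Gamma_W\ge(1-C\sqrt\eta)\,\frac N{2d}.$$

(ii) (Two links.) *For infinitely many $N$ there is a network with two links out of each node and $\Gamma_W\ge N/(C\log^8N)$.*

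Theorems 3 and 4 place a transition at polylogarithmic degree. The ratio $\Gamma_W/(N/d)$ must tend to zero when $d=o(\log N)$, whereas it can tend to $1/2$ when $d/\log^2N\to\infty$.

## 4 Examples

The table evaluates closed forms at $N=547$, close to the size of the Chicago network in PRP. In the Paley tournament, $i$ links to $i+r$ for each nonzero square $r$ modulo the prime $N\equiv3\pmod4$.

| network | budget $\tau_W$ | guarantee $\Gamma_W$ |
|---|---|---|
| complete graph | $1/(N-1)\approx0.002$ | $0$ |
| undirected, 4-regular | $N/4-1\approx136$ | $0$ |
| directed ring | $N-1=546$ | $(N-1)\sin^2(\pi/N)\approx0.018$ |
| Paley tournament | $(N+1)/(N-1)\approx1.004$ | $N/(N-1)\approx1.002$ |
| Hilbert network | $\approx52$ | $\approx27$ |

The two criteria rank these networks differently. The ring has the largest possible budget and a guarantee that tends to zero. The Paley tournament is tight, but it has almost no budget.

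## 5 Discussion

**Recommended reporting.** By (4), computing $\Gamma_W$ requires only a one-dimensional search over a smallest singular value. It can be reported next to $\tau_W$ before any data are collected. When it is zero, as for every contiguity network, only the realised information can certify identification. When it is positive, Lemma 1(b) shows that it survives errors in $W$ of operator norm below $\delta_W$.

**Limitations.** We have not found the exact power of the logarithm for non-normal networks. It lies between $1$ and $2$ in general, and between $3/2$ and $2$ under bounded column sums. We conjecture that it is $2$. The guarantee is also a worst case. Independent noise in the lagged field supplies information of its own, so $\Gamma_W$ matters most when the systematic part of the field dominates, or when its distribution is not trusted.

**Extensions.** Theorem 1(ii) says how many spillovers can be guaranteed together, but not by what margin. The analogue of the one-half law for several networks is a natural next question.

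## Appendix A: Proofs

### A.1 Auxiliary lemmas

**Lemma 1 (Properties of $\delta_W$).**

(a) *$\delta_W\le\min_k|\operatorname{Im}\lambda_k|$, with equality if $W$ is normal.*

(b) *$|\delta_W-\delta_{W'}|\le\|W-W'\|$ for any two networks.*

(c) *$\|WZ-ZG\|_F\ge\delta_W\|M_1Z\|_F$ for all real $N\times N$ matrices $Z$ and $G$ with $G$ symmetric.*

*Proof.* (a) We have $\sigma_{\min}(\bar W-cI)\le\min_k|\lambda_k-c|$, with equality in the normal case. Minimise over real $c$.

(b) Singular values are 1-Lipschitz in operator norm.

(c) If $Gg=cg$, then
$$\|(WZ-ZG)g\|\ge\|(\bar W-cI)M_1Zg\|\ge\delta_W\|M_1Zg\|.$$
Square and sum over an orthonormal eigenbasis of $G$. ∎

**Lemma 2 (Spectrum of the Hilbert network).** *Every nontrivial eigenvalue of $H_N$ has imaginary part $\pm N/(2R_N)$. Hence*
$$\delta_{H_N}=\frac N{2R_N}\ge\frac{\pi}{2(\log N+2)}.$$

*Proof.* For $\omega=e^{2\pi\mathrm ik/N}$ and odd $N$,
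$$\sum_{p=1}^{N-1}(-\omega)^p=\frac{1-\omega}{1+\omega}=-\mathrm i\tan\frac{\pi k}N .$$
Fourier inversion gives, for $1\le p\le N-1$,
$$\sum_{k=1}^{(N-1)/2}\tan\frac{\pi k}N\,\sin\frac{2\pi kp}N=(-1)^{p+1}\frac N2 .$$
The nontrivial eigenvalues are $\sum_jh_je^{2\pi\mathrm ijl/N}$ with $l\not\equiv0$. Substituting $j=N-2k$ turns $\cot(\pi j/2N)$ into $\tan(\pi k/N)$. The last display, with $p\equiv-2l$, then gives the imaginary parts.

Circulants are normal, so Lemma 1(a) gives $\delta_{H_N}$. Finally, $\cot u\le1/u$ gives $R_N\le(2N/\pi)(1+\frac12\log N)$. ∎

**Lemma 3 (Rounding to an unweighted graph).** *Let $N=qm$, let $J_q$ be the $q\times q$ matrix of ones, and put $P=H_m\otimes J_q/q$. For each integer $1\le D\le q$ there is a 0–1 matrix $E$, supported on the support of $P$, with all row sums $D$ and*
$$\|E-DP\|\le C(\sqrt D+\log N).$$

*Proof.* We use Theorem 3.1 of Bandeira and van Handel (2016). If an $N\times N$ matrix has independent $\mathcal N(0,b_{ij}^2)$ entries, its expected norm is at most
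$$C\Big\{\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_ib_{ij}^2\Big)^{1/2}+\max_{i,j}|b_{ij}|\sqrt{\log N}\Big\}.$$

Let each node $i$ independently draw $D$ targets $j(i,a)$, with replacement, from row $i$ of $P$. Let $E'$ be the matrix of counts. By symmetrisation with independent standard Gaussians $g_{ia}$,
$$\mathbb E\|E'-DP\|\le\sqrt{2\pi}\ \mathbb E\Big\|\sum_{i,a}g_{ia}e_ie_{j(i,a)}^\top\Big\|.$$
Given the draws, the matrix on the right has independent entries with variances $E'_{ij}$.

A sum $Y$ of independent Bernoulli variables with mean at most $\mu$ has $\mathbb Ee^Y\le e^{2\mu}$. The maximum of $k$ such sums therefore has mean at most $2\mu+\log k$. The row sums of $E'$ equal $D$, its column sums have mean $D$, and its entries have mean at most $D/q\le1$. Jensen's inequality now gives
$$\mathbb E\|E'-DP\|\le C(\sqrt D+\log N).$$

It remains to remove repeated targets, which we do as in Hoeffding's (1963) comparison of sampling with and without replacement. The nodes form $m$ groups of size $q$. If $k\le q$ draws of node $i$ fall in a group, enlarge the set of nodes drawn there to a $k$-set, uniformly at random. Let $E$ be the indicator matrix of these sets. Symmetry within each set gives $\mathbb E[E'\mid E]=E$. Hence $\mathbb E\|E-DP\|\le\mathbb E\|E'-DP\|$, and some realisation of $E$ satisfies the bound. ∎

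### A.2 Proof of Proposition 1

By homogeneity, $\mathcal I_W(x)\ge\Gamma_Wv(x)$ for all $x$. Theorem 2(ii) of PRP bounds the posterior variance by $\sigma^2/\mathcal I_W(y_{t-1})$, which gives (i).

For (ii), least squares has risk $\sigma^2/\mathcal I_W(x)$, which gives the upper bound. For the lower bound, take a minimising field with $v(x)=v_0$, and let $a,c$ attain (2). Along the line $(\beta_0,\beta_1,\beta_2)=b(-a,1,-c)$ the data form a normal location model for $b$ with variance $\sigma^2/(v_0\Gamma_W)$. That variance is its minimax risk. If $\Gamma_W=0$, the law of the data does not depend on $b$.

The weighted information is (2) with each squared residual multiplied by its intensity, which gives (iii). ∎

### A.3 Proof of Theorem 1

*(i)* The equivalence follows from (4). If $N$ is even, $\bar W$ acts on a real space of odd dimension and has a real eigenvalue. An undirected network is similar to a symmetric matrix. A network that is not strongly connected is block triangular after relabelling, and each of its two nonnegative diagonal blocks has a real eigenvalue.

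*(ii)* Under the rank condition, the maps $x\mapsto\bar W_kx-\langle x,\bar W_kx\rangle x$ are $r$ pointwise independent tangent fields on the unit sphere of $\mathbf 1^\perp$. By Adams (1962), the sphere $S^{n-1}$ carries at most $\varrho(n)-1$ such continuous fields. Take $n=N-1$.

Conversely, for $r\le\varrho(N-1)-1$ the Hurwitz–Radon theorem provides anticommuting, skew-symmetric, orthogonal operators $S_1,\dots,S_r$ on $\mathbf 1^\perp$. Extend them by $S_k\mathbf 1=0$. They have zero diagonal and entries in $[-1,1]$, so $W_k=W_c+S_k/(N-1)$ is a network. For nonzero $x\perp\mathbf 1$ we have $W_kx=(S_kx-x)/(N-1)$, and the vectors $\mathbf 1,x,S_1x,\dots,S_rx$ are nonzero and orthogonal. ∎

### A.4 Proof of Theorem 2

*(i)* By Lemma 1(a) and Schur's inequality $\sum_k|\lambda_k|^2\le\|\bar W\|_F^2$,
$$2\Gamma_W\le2\sum_k(\operatorname{Im}\lambda_k)^2=\sum_k|\lambda_k|^2-\sum_k\lambda_k^2\le\tau_W-(\operatorname{tr}W^2-1). \tag{6}$$
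Also $\operatorname{tr}W^2=\sum_{i,j}w_{ij}w_{ji}\ge0$.

*(ii)* For $H_N$, the first inequality in (6) is an equality by Lemma 2, and the second is an equality by normality. If $j$ is odd then $N-j$ is even, so no link is reciprocated and $\operatorname{tr}H_N^2=0$. The value of $\Gamma_{H_N}$ comes from Lemma 2.

*(iii)* Tightness forces equality in (6), so $|\operatorname{Im}\lambda_k|=\delta_W>0$ for every $k$. Put $t=\pi/(2\delta_W)$. Since $W$ is nonnegative,
$$N\le\operatorname{tr}e^{tW}=e^t+\sum_ke^{t\operatorname{Re}\lambda_k}\cos(t\operatorname{Im}\lambda_k)=e^t .$$
Thus $\delta_W\le\pi/(2\log N)$.

*(iv)* The upper bound is (i). For the lower bound we use the mixtures of PRP, $W_\alpha=(1-\alpha)H_N+\alpha W_c$ with $0\le\alpha\le1$. Since $\operatorname{tr}\bar H_N=-1$, we can write $\bar H_N=B-I/(N-1)$ with $\operatorname{tr}B=0$. Then $\bar W_\alpha=(1-\alpha)B-I/(N-1)$, so
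$$\tau_{W_\alpha}=\frac1{N-1}+(1-\alpha)^2\|B\|_F^2,\qquad \Gamma_{W_\alpha}=(1-\alpha)^2\Gamma_{H_N}\ge\frac12\Big(\tau_{W_\alpha}-\frac1{N-1}\Big).$$
As $\alpha$ varies, $\tau_{W_\alpha}$ covers the stated interval. ∎

### A.5 Proof of Theorem 3

**(i)** Let $\gamma$ be the infimum of $\mathcal I_W(x)/\|M_1x\|^2$ over the fields $e^{tW}e_j$. These are non-constant, since $e^{tW}$ is invertible and preserves the constants. We have $\Gamma_W\le(N-1)\gamma$, and we may assume $\gamma>0$.

*Choice of a node.* The functions $u_j(t)=\mathbf 1^\top e^{tW}e_j$ are nondecreasing, and their average over $j$ is $e^t$. Some $j$ therefore has $\int_0^\infty e^{-(1+\eta)s}u_j(s)\,ds\le1/\eta$. By monotonicity,
$$u_j(t)\le\frac2\eta\,e^{(1+\eta)t}\qquad(t\ge0).$$
Fix this $j$, and put
$$x_t=e^{tW}e_j,\qquad \ell(t)=\log\|x_t\|^2,\qquad r(t)=\frac{u_j(t)^2}{N\|x_t\|^2}.$$
Then $\|M_1x_t\|^2=(1-r(t))\|x_t\|^2$. Since $x_t\ge0$, we have $r(t)\ge1/N$. Also $r(0)=1/N<\eta$.

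*Information forces fast growth.* For $t>0$, define a pair of random integers by
$$\mathbb P(\xi=k,\ \xi'=l)=\frac{t^{k+l}\,\langle W^ke_j,W^le_j\rangle}{k!\,l!\,\|x_t\|^2}.$$
This is a probability distribution because $W$ is nonnegative. Summing the series gives
$$\operatorname{Cov}(\xi,\xi')=t^2\Big\{\frac{\|Wx_t\|^2}{\|x_t\|^2}-\frac{\langle Wx_t,x_t\rangle^2}{\|x_t\|^4}\Big\}=t^2\min_c\frac{\|Wx_t-cx_t\|^2}{\|x_t\|^2}\ge t^2\gamma\,(1-r(t)).$$
On the other hand,
$$t\,(t\ell')'=\operatorname{Var}(\xi+\xi')\ge4\operatorname{Cov}(\xi,\xi').$$

Let $t_0\le\infty$ be the first time at which $r=\eta$. Up to $t_0$ we have $(t\ell')'\ge4(1-\eta)\gamma t$. Two integrations give $\ell(t)\ge(1-\eta)\gamma t^2$, and hence
$$r(t)\le\frac4{\eta^2N}\exp\{2(1+\eta)t-(1-\eta)\gamma t^2\}.$$
The right side tends to zero while $r\ge1/N$, so $t_0$ is finite. Evaluating at $t_0$ and maximising the exponent gives
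$$\frac{\eta^3N}4\le\exp\frac{(1+\eta)^2}{(1-\eta)\gamma}.$$
This is the stated bound. The asymptotic form follows with $\eta=1/\log N$.

**(ii)** The idea is to divide $e^{tW}$ by a symmetric semigroup with nearly the same growth, while retaining nonnegativity. Put
$$A=\frac W{\|W\|},\quad \delta=\frac{\delta_W}{\|W\|},\quad n=\log N,\quad L=\log n,\quad T=\frac n{40},\quad s=\sqrt{\frac T{4L}} .$$
We must show $\delta^2\le CL^{5/2}n^{-3/2}$. We may assume that $N$ is large and that $\delta\ge n^{-3/4}$. By (i) and $\|W\|\ge1$, we also have $\delta\le2n^{-1/2}$.

*Step 1: a nearly nonnegative path.* The matrix $\Sigma=e^{sA^\top}e^{sA}$ is entrywise nonnegative and positive definite. Write $\Sigma=e^{2sG}$, where $G$ is symmetric and $\|G\|\le1$. Define
$$\phi(u)=\frac{2s}{\sqrt{2\pi T}}\,e^{-u^2/(2T)},\qquad U(b)=\sum_{k\ge0}\phi(b-2sk)\,\Sigma^k .$$
For an eigenvalue $a$ of $G$,
$$\phi(b-2sk)\,e^{2ska}=e^{ba+Ta^2/2}\,\phi(b+Ta-2sk).$$
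By Poisson summation, the last factor sums over $k\in\mathbb Z$ to $1+O(e^{-2\pi^2L})$. If $b\ge2T$, the terms with $k<0$ contribute at most $e^{-T/2}$. Hence
$$U(b)=e^{bG+TG^2/2}(I+E_b),\qquad \|E_b\|\le n^{-10}\qquad(b\ge2T).$$

For $0\le t\le T$ set
$$X(t)=e^{tA}e^{(3T-t)G+TG^2/2},\qquad Y(t)=e^{tA}U(3T-t),\qquad \ell(t)=\log\|X(t)\|_F .$$
Then $Y(t)$ is entrywise nonnegative, and
$$\|Y-X\|_F\le n^{-10}\|X\|_F,\qquad \|X-M_1X\|_F\le n^{-10}\|X\|_F. \tag{7}$$
For the second bound, $I-M_1$ has rank one, so $\|X-M_1X\|_F\le\|X\|\le e^{7T/2}$, whereas $\|X\|_F\ge\sqrt N\,e^{-3T}$.

We have $X'=AX-XG$, so $|\ell'|\le2$. Finally $\ell(s)=\ell(0)$, because $e^{sA}e^{-sG}$ is orthogonal.

*Step 2: approximate convexity.* Let $[t_1,t_2]\subset[0,T]$ have length at least $1$. Let $\chi$ be the affine function that agrees with $\ell$ at $t_1$ and $t_2$, and put $w(t)=\min(t-t_1,t_2-t)$. We claim that
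$$\ell(t)\le\chi(t)-\tfrac12\delta\,w(t)+L\qquad(t_1\le t\le t_2). \tag{8}$$

Let $c\in[-2,2]$ be the slope of $\chi$, and put
$$\psi=e^{-\chi+\delta w/2},\qquad Z=\int_{t_1}^{t_2}\psi X\,dt,\qquad \mu=\max_{[t_1,t_2]}\psi\|X\|_F .$$
Integration by parts gives
$$AZ-Z(G+cI)=\big[\psi X\big]_{t_1}^{t_2}-\frac\delta2\int_{t_1}^{t_2}w'\psi X\,dt .$$
The boundary term has Frobenius norm at most $2$. Since $|w'|\le1$ and $Y\ge0$, the bounds (7) show that the integral has norm at most $\|Z\|_F+2n^{-9}\mu$. By Lemma 1(c) and (7), the left side has norm at least $\delta(\|Z\|_F-n^{-9}\mu)$. Therefore
$$\tfrac12\delta\|Z\|_F\le2+2\delta n^{-9}\mu .$$

Next, $\|(\psi X)'\|_F\le5\mu$. So the integral of $\psi X$ over a subinterval of length $1/10$ containing the maximiser has norm at least $\mu/20$. Using $Y\ge0$ and (7) again, $\|Z\|_F\ge\mu/20-2n^{-9}\mu$. The two estimates give $\mu\le100/\delta\le n$, which is (8).

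*Step 3: a lower bound on $\ell$.* Let $h$ be the least multiple of $2s$ with $h\ge4L/\delta$. Then $h\le5L/\delta$, and $K=\lfloor T/h\rfloor\ge2$.

Applying (8) on $[0,h]$ at $t=s$ gives $\ell(h)-\ell(0)\ge-Lh/s$. Applying it at the midpoint of an interval of length $2h$ gives
$$\ell(t+h)-2\ell(t)+\ell(t-h)\ge\delta h-2L\ge2L .$$
Summing these inequalities,
$$\ell(Kh)-\ell(0)\ge K(K-1)L-KLh/s. \tag{9}$$

*Step 4: an upper bound on $\ell$.* Write $Kh=2js$. The matrix $e^{2jsA}\Sigma^k$ is a product of $2(j+k)$ factors, each equal to $e^{sA}$ or its transpose. Hölder's inequality for Schatten norms gives $\|e^{2jsA}\Sigma^k\|_F\le\|\Sigma^{j+k}\|_F$. Consequently
$$\|Y(Kh)\|_F\le\sum_{k\ge0}\phi(3T-2sk)\,\|\Sigma^k\|_F .$$
By nonnegativity, each term is at most $\|U(3T)\|_F\le2\|X(0)\|_F$. At most $n/8$ terms have $2sk\le7T$. For the others, put $u=2sk-3T>4T$. Then $\|\Sigma^k\|_F\le e^u\|X(0)\|_F$ and $\phi(u)e^u\le e^{-u}$, so these terms total at most $\|X(0)\|_F$. By (7), $\ell(Kh)\le\ell(0)+L$.

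Comparison with (9) gives $K+1\le h/s+3\le3h/s$, and so $h^2\ge Ts/3$. Hence
$$\delta^2\le\frac{25L^2}{h^2}\le\frac{75L^2}{Ts}\le CL^{5/2}n^{-3/2}.$$
The remark on column sums is the inequality $\|W\|^2\le\|W\|_1\|W\|_\infty$.

**(iii)** Let $A$ be the nonnegative normal matrix that is diagonally similar to $W$. Assume $\delta=\delta_W>0$, put $T=\pi/\delta$, and write $\lambda_k=a_k+\mathrm ib_k$. By Lemma 1(a), $|b_k|\ge\delta$.

For $0\le s\le T$, the matrix $\frac{T+s}2A+\frac{T-s}2A^\top$ is nonnegative, so its exponential has trace at least $N$. By normality this reads
$$N\le e^T+\sum_ke^{Ta_k}\cos(sb_k).$$
Multiply by $\sin(\delta s)\ge0$ and integrate over $[0,T]$. For $|b|>\delta$,
$$\int_0^T\sin(\delta s)\cos(bs)\,ds=\frac{\delta\,(1+\cos bT)}{\delta^2-b^2}\le0,$$
and the integral is zero for $|b|=\delta$. Hence $N\le e^T$, that is, $\delta\le\pi/\log N$. ∎

### A.6 Proof of Theorem 4

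*(i)* With out-degree $d$,
$$\tau_W=N/d-\|W^\top\mathbf 1\|^2/N\le N/d-1 .$$
The upper bound now follows from Theorem 2(i).

For the construction, let $B_q$ be the adjacency matrix of the Paley tournament on $\mathbb Z_q$. By the quadratic Gauss sum, its nontrivial eigenvalues are $(-1\pm\mathrm i\sqrt q)/2$. Put
$$D=\Big\lceil\frac{\sqrt q}{2\delta_{H_m}}\Big\rceil,\qquad d=\frac{q-1}2+D .$$
By Lemma 2, $D\le2\sqrt q\log N=2\eta q\le q$.

With $P$ as in Lemma 3, the network $W_0=(I_m\otimes B_q+DP)/d$ is translation invariant on $\mathbb Z_m\times\mathbb Z_q$, and hence normal. The nontrivial eigenvalues of $dW_0$ are of two kinds:

- $(-1\pm\mathrm i\sqrt q)/2$, for characters that are nontrivial on $\mathbb Z_q$;
- $(q-1)/2+D\lambda$, where $\lambda$ is a nontrivial eigenvalue of $H_m$, for the remaining characters.

All have imaginary part at least $\sqrt q/2$ in absolute value, so $d\,\delta_{W_0}\ge\sqrt q/2$.

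Take $E$ from Lemma 3, and put $W=(I_m\otimes B_q+E)/d$. The links of $E$ join different groups, so $W$ is unweighted with out-degree $d$. By Lemma 1(b),
$$d\,\delta_W\ge\frac{\sqrt q}2-C(\sqrt D+\log N)\ge\frac{\sqrt q}2\,(1-C\sqrt\eta).$$
Since $q\ge2d/(1+4\eta)$ and $1/N\le\eta$, formula (4) gives the claim.

*(ii)* Let $m\ge3$ be odd, and put $\delta=\delta_{H_m}\le1$. Let $D$ be the least odd integer with $D\ge16\delta^{-2}\log m$. By Lemma 2, $D\le C\log^3m$.

Draw $k_1,\dots,k_D$ independently from the weights (5) of $H_m$. By Lemma 2 and Hoeffding's inequality, for each $l\not\equiv0\pmod m$ the bound
$$\Big|\frac1D\sum_{i=1}^D\sin\frac{2\pi lk_i}m\Big|\ge\frac\delta2 \tag{10}$$
fails with probability at most $2e^{-D\delta^2/8}\le2m^{-2}$. Fix a draw for which (10) holds for all such $l$.

On $\mathbb Z_m\times\mathbb Z_D$, link $(u,i)$ to $(u,i+1)$ with weight $1-1/D$, and to $(u+k_i,i+1)$ with weight $1/D$. The Fourier transform in $u$ splits $W$ orthogonally into weighted cyclic shifts, one for each $l$, with weights
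$$z_i=1+\frac{e^{2\pi\mathrm ilk_i/m}-1}D .$$
For $l=0$ the block is a directed ring of odd length. It is normal, and its nontrivial eigenvalues are at distance at least $\sin(\pi/D)$ from the real axis.

For $l\ne0$, we have $|\log z_i|\le3/D$ and $|\log z_i-(z_i-1)|\le4/D^2$. By (10) and $4/D\le\delta/4$, the phase $\varphi=\operatorname{Im}\sum_i\log z_i$ satisfies $\delta/4\le|\varphi|\le5/4$.

Put $\zeta=\exp(D^{-1}\sum_i\log z_i)$. Conjugation by a diagonal matrix with successive ratios $z_i/\zeta$ turns the block into $\zeta$ times the unweighted cyclic shift. This diagonal matrix has condition number at most $e^6$. The eigenvalues of the resulting normal matrix have modulus at least $e^{-3/D}$. Their arguments are $(\varphi+2\pi j)/D$, which lie at distance at least $\delta/(4D)$ from $\pi\mathbb Z$.

Hence $\delta_W\ge\delta/(CD)\ge1/(C\log^4m)$. With $N=mD$, formula (4) gives $\Gamma_W\ge N/(C\log^8N)$. ∎
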